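\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\renewcommand{\vec}[1]{\mathbf{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\title[A Sharp Threshold for Equilibrium Prices]{A Sharp Curvature Threshold for the Existence of Equilibrium Prices Under Logit Demand with Normal Brand Tastes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article extends the Morrow--Skerlos existence theorem for multi-product Bertrand competition from Logit to Mixed Logit demand with additive, normally distributed tastes. There is an outside good, total costs are convex, and the utility of price is common to all individuals but may be nonlinear, subject to a growth condition. The variance $\sigma^2$ of tastes between a firm's products and the other options may be arbitrarily large. Taste differences within a portfolio must have covariance at most $\gamma\le 1/10$ with every taste difference. Equilibrium prices exist if each firm's utilities have a ``curvature margin'' above $\chi(\sigma)+10\gamma(1-\chi(\sigma))$, where $\chi$ is an explicit function with $\chi(0)=0$ and $\chi(\sigma)\le\sigma^2/(2+\sigma^2)$. In particular, if $\gamma<1/10$ and utility is linear in price with one coefficient per firm, equilibrium exists for every $\sigma$ and without restrictions on market shares. When tastes are for brands ($\gamma=0$), the threshold $\chi(\sigma)$ is best possible for every $\sigma$: any smaller margin is met by a duopoly with convex costs and no equilibrium in pure strategies.
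\end{abstract}

\maketitle

\section{Introduction}

Merger simulations and other counterfactual studies of differentiated product markets usually combine multi-product Bertrand competition with Mixed Logit demand \cite{BLP}. Prices are computed from the first-order conditions, but there is little theory to say that the result is an equilibrium, or that the model has one. This article gives a condition under which both are true when tastes are normally distributed, and shows that the condition cannot be weakened when tastes are for brands.

Two lines of work bear on the question. The first allows heterogeneous individuals but only single-product firms. Caplin \& Nalebuff \cite{CN} obtain quasi-concave profits from concavity of utility in price and concavity properties of the taste density. Aksoy-Pierson, Allon, \& Federgruen \cite{AAF} treat finite mixtures of Logit models by bounding each firm's share in every segment. The second line allows multi-product firms but has no general random coefficients. Konovalov \& S\'andor \cite{KS} treat Logit with linear-in-price utility. Morrow \& Skerlos \cite{MS} allow convex costs and any utility $u$ that falls quickly enough and has ``sub-quadratic second derivatives,'' $u''/(u')^2<1$. Nocke \& Schutz \cite{NS18} analyze a class of demand systems with the Independence of Irrelevant Alternatives (IIA) property as aggregative games, and Garrido \cite{Garrido} extends that approach to nested demand. More recently, Nocke \& Schutz \cite{NS25} have shown that IIA pricing games with constant unit costs have an ordinal potential, which yields existence without a curvature condition.

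Neither set of tools applies when both features are present. Multi-product profits need not be quasi-concave in prices \cite{HM}. Mixing destroys their concavity in market shares \cite{LWMK}, and in general it also destroys IIA. Morrow \& Skerlos prove that the first-order conditions have a solution for a wide class of Mixed Logit models \cite{MS2}, and in \cite{MS} they single out the step from such solutions to equilibria as an open problem.

The results here are stated in terms of three quantities for each firm. The standard deviation $\sigma$ measures taste heterogeneity between the firm's products and the other options. The covariance $\gamma$ measures heterogeneity within its portfolio. The curvature margin $\kappa$ is a multi-product version of $1-u''/(u')^2$. Under the standing assumptions of Section \ref{SEC:Framework}, Theorem \ref{THM:Main} proves that equilibrium exists when every firm satisfies
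\begin{equation*}
\gamma\le\frac1{10}\qquad\text{and}\qquad\kappa>\chi(\sigma)+10\gamma\big(1-\chi(\sigma)\big),
\end{equation*}
with $\chi$ defined in Eqn. (\ref{EQ:chi}). Without heterogeneity this reads $\kappa>0$, and Theorems 4.1 and 5.1 of \cite{MS} are recovered. As $\sigma\to\infty$ the threshold tends to one from below, and for a single-product firm $\kappa\ge1$ is Caplin \& Nalebuff's concavity in price. Thus the two classical conditions are the ends of one curve. Theorem \ref{THM:Sharp} shows that for $\gamma=0$ and convex costs no point of this curve can be lowered. In particular, sub-quadratic second derivatives cease to be sufficient as soon as $\sigma>0$.

The article is organized as follows. Section \ref{SEC:Framework} describes the market. Section \ref{SEC:Normal} proves two properties of normal tastes: buyers of a firm's different products behave alike when $\gamma$ is small, and a one-dimensional model is the worst case for the curvature of demand. Section \ref{SEC:Equilibrium} proves existence. Its outline, a fixed-point equation for markups followed by an index count, is taken from \cite{MS,MS2}. The new step is an estimate of the profit Hessian that is uniform in market shares, in the number of products, and in $\sigma$. Section \ref{SEC:Sharp} constructs the markets without equilibrium, and Section \ref{SEC:LogConcave} gives a version for log-concave tastes.

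Some limits should be stated at the outset. Tastes enter utility additively, so random price coefficients and income heterogeneity are excluded, as are the limits on purchasing power studied in \cite[Section 6]{MS}. The constant $1/10$ is not claimed to be optimal, and sharpness is proved only for $\gamma=0$. Uniqueness is proved for profit-maximizing prices, not for equilibria.

\section{Bertrand Competition Under Mixed Logit Demand}
\label{SEC:Framework}

This section fixes the model and notation. Assumptions \ref{A:Utility}--\ref{A:Costs} hold throughout. Standard results used in the proofs are stated in Appendix \ref{APP}.

\subsection{Utilities, Tastes, and Demand}

There are $J$ products and an outside good, indexed by $0$. Together these are the \emph{options}. Product $j$ has price $p_j\in[0,\infty)$ and systematic utility $x_j=u_j(p_j)$. The outside good has utility $x_0\in\R$. Write
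\begin{equation*}
\tau_j(p)=\frac1{|u_j'(p)|},\qquad \omega_j(p)=\frac{u_j''(p)}{u_j'(p)^2}=\tau_j'(p).
\end{equation*}

\begin{assumption}
\label{A:Utility}
Each $u_j:[0,\infty)\to\R$ is continuous, and is twice continuously differentiable with $u_j'<0$ on $(0,\infty)$. Moreover, $p-\tau_j(p)\to\infty$ as $p\to\infty$.
\end{assumption}

The growth condition is weaker than that of \cite{MS}, where $\tau_j(p)\le p/r$ for some $r>1$ and all large $p$.

An individual with tastes $\bs\xi=(\xi_0,\dots,\xi_J)$ chooses option $l$ with probability $s_l$, and the demand for that option is $P_l$, where
\begin{equation*}
s_l=\frac{e^{x_l+\xi_l}}{\sum_{m=0}^Je^{x_m+\xi_m}},\qquad P_l=\E[s_l].
\end{equation*}
Because $\partial s_l/\partial x_k=s_l(\delta_{lk}-s_k)$, derivatives of all orders can be taken under the expectation.

\begin{assumption}
\label{A:Tastes}
The law of $\bs\xi$ does not depend on prices, and $\E[e^{\xi_j+\xi_k-2\xi_0}]<\infty$ for all products $j,k$.
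\end{assumption}

\subsection{Firms, Costs, and Profits}

The products are partitioned into portfolios $\J_f$. Firm $f$ chooses $\vec p_f=(p_j)_{j\in\J_f}$ to maximize
\begin{equation*}
\hat\pi_f(\vec p)=\sum_{j\in\J_f}p_jP_j-C_f(\vec P_f).
\end{equation*}

\begin{assumption}
\label{A:Costs}
$C_f$ is convex and twice continuously differentiable on $\{\vec P_f>\vec 0:\vec 1^\top\vec P_f<1\}$. The marginal costs $c_j=\partial C_f/\partial P_j$ satisfy $0\le\underline c_j\le c_j\le\bar c_j$ for finite constants $\underline c_j,\bar c_j$.
\end{assumption}

Costs need not be separable across products. An \emph{equilibrium} is a vector $\vec p\in[0,\infty)^J$ at which each $\vec p_f$ maximizes $\hat\pi_f(\cdot,\vec p_{-f})$. Positive prices $\vec p_f$ are \emph{stationary} if the gradient of this function vanishes, and $\vec p$ is \emph{simultaneously stationary} if this holds for all firms.

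\begin{definition}
The \textbf{curvature margin} of firm $f$ at positive prices $\vec p_f$ is
\begin{equation*}
\kappa_f(\vec p_f)=\frac{\min_{j\in\J_f}\tau_j(p_j)\big(1-\omega_j(p_j)\big)}{\max_{j\in\J_f}\tau_j(p_j)}.
\end{equation*}
\end{definition}

The margin is positive exactly when every $\omega_j<1$. It equals $1-\omega_j$ for a single-product firm, and $\min_j\alpha_j/\max_j\alpha_j$ when $u_j(p)=v_j-\alpha_jp$.

\subsection{The Buyers of a Product}

Let $\E_j[X]=\E[s_jX]/P_j$ be the average of $X$ over the buyers of product $j$, and $\Var_j$ the corresponding variance. For a given firm $f$ and $j,k\in\J_f$, set
\begin{equation*}
S=\sum_{k\in\J_f}s_k,\quad g=1-S,\quad h_j=\E_j[g],\quad \chi_j=\frac{2\Var_j(g)}{h_j},\quad M_{jk}=\E_j[s_k].
\end{equation*}
The matrix $\vec M$ has positive entries and row sums $1-h_j<1$, so $(\vec I-\vec M)^{-1}=\sum_{n\ge0}\vec M^n$ has positive entries. Also $P_jM_{jk}=P_kM_{kj}$.

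If $t$ is added to the utility of every product in $\J_f$, then $\partial_ts_j=s_jg$ and $\partial_t^2s_j=s_jg(2g-1)$. Hence
\begin{equation}
\label{EQ:Shift}
\partial_t\log P_j=h_j,\qquad-\partial_t^2\log P_j=h_j(1-h_j-\chi_j).
\end{equation}

\subsection{The Relevant Range of Prices}

Let $Z_0=e^{x_0+\xi_0}+\sum_{k\ge1}e^{u_k(0)+\xi_k}$. The Logit denominator always lies between $e^{x_0+\xi_0}$ and $Z_0$. Thus, at all prices,
\begin{equation}
\label{EQ:Bound}
\sum_{k\in\J_f}M_{jk}p_k\le\bar\rho_j:=\sum_{k\in\J_f}\frac{\E[e^{\xi_j+\xi_k-2\xi_0-2x_0}]}{\E[e^{\xi_j}/Z_0]}\,\sup_{p\ge0}pe^{u_k(p)}.
\end{equation}
The suprema are finite because $pe^{u_k(p)}$ decreases wherever $p>\tau_k(p)$. Fix $\bar p_j$ such that $p-\tau_j(p)>\bar c_j+\bar\rho_j$ for all $p\ge\bar p_j$, and let
\begin{equation*}
\B_f=\prod_{j\in\J_f}(\underline c_j,\bar p_j).
\end{equation*}
Conditions on the curvature margin will be needed only on $\B_f$.

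\section{Mixed Logit Models with Normal Tastes}
\label{SEC:Normal}

In this section $\bs\xi$ is normal, with a covariance matrix that may be singular. Its mean can be absorbed into the systematic utilities and is taken to be zero.

\subsection{Two Measures of Heterogeneity}

\begin{definition}
For each firm $f$, let
\begin{equation*}
\sigma_f^2=\max_{j\in\J_f,\ l\notin\J_f}\Var(\xi_j-\xi_l),\qquad
\gamma_f=\max_{j,k\in\J_f}\ \max_{l,m}\ \Cov(\xi_j-\xi_k,\xi_l-\xi_m),
\end{equation*}
where $l$ and $m$ range over options, including the outside good.
\end{definition}

If $\xi_l=\bs\beta^\top\vec y_l$ for characteristics $\vec y_l$ and random coefficients $\bs\beta$ with covariance $\bs\Sigma$, then $\gamma_f=\max(\vec y_j-\vec y_k)^\top\bs\Sigma(\vec y_l-\vec y_m)$. We have $\gamma_f=0$ exactly when all of the firm's products carry the same taste, the case of \emph{brand tastes}. This always holds for a single-product firm. Adding to $\bs\xi$ an independent normal vector of tastes for brands and for the outside good, however large, does not change $\gamma_f$.

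A \emph{positive form of degree $d$} is a homogeneous polynomial of degree $d$ in $(s_0,\dots,s_J)$ with non-negative constant coefficients.

\begin{lemma}
\label{LEM:Similar}
If $F$ is a positive form of degree $d$ and $j,k\in\J_f$, then $\E_j[F]\le e^{(d+1)\gamma_f}\E_k[F]$.
\end{lemma}

\begin{proof}
The function $s_j$ is a constant multiple of $e^{\xi_j-\xi_k}s_k$. Weighting the normal law by $e^{\xi_j-\xi_k}$ shifts its mean by the vector $\vec z$ with $z_l=\Cov(\xi_j-\xi_k,\xi_l)$. Therefore
\begin{equation*}
\E_j[F]=\frac{\E[(s_kF)(\bs\xi+\vec z)]}{\E[s_k(\bs\xi+\vec z)]}.
\end{equation*}
Adding a constant to every $z_l$ changes no choice probability, so we may suppose $0\le z_l\le\gamma_f$. Then $s_l(\bs\xi+\vec z)=e^{z_l}s_l(\bs\xi)/R$, where $R=\sum_me^{z_m}s_m(\bs\xi)\in[1,e^{\gamma_f}]$. Thus $\E_j[F]\le e^{d\gamma_f}\E_k[F/R]/\E_k[1/R]\le e^{(d+1)\gamma_f}\E_k[F]$.
\end{proof}

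\subsection{The Threshold Function}

Let $L(y)=e^y/(1+e^y)$, let $Z$ be standard normal, and put $G_v(x)=\E[L(x+\sqrt v\,Z)]$. This is the demand for a single product when its taste relative to the outside good has variance $v\ge0$. Define
\begin{equation}
\label{EQ:chi}
\chi(\sigma)=\sup_{x\in\R}\left\{1+\frac{G''(x)}{G'(x)}-2\frac{G'(x)}{G(x)}\right\},\qquad G=G_{\sigma^2}.
\end{equation}
Write $\tilde h(v,x)=G_v'(x)/G_v(x)$ and $\tilde\lambda=-\partial_x\tilde h$. The expression in braces is $1-\tilde h-\tilde\lambda/\tilde h$. By Eqn. (\ref{EQ:Shift}), it is the value of $\chi_j$ in this one-product market.

\begin{lemma}
\label{LEM:Chi}
For all $\sigma\ge0$,
\begin{equation*}
\E\big[\tanh^2(\sigma Z/2)\big]\le\chi(\sigma)\le\frac{\sigma^2}{2+\sigma^2}.
\end{equation*}
In particular $\chi(0)=0$, $0<\chi(\sigma)<1$ for $\sigma>0$, and $\chi(\sigma)\to1$ as $\sigma\to\infty$.
\end{lemma}

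\begin{proof}
At $x=0$ we have $G=1/2$ and $G''=0$, so the expression in braces is $1-4G'(0)=\E[\tanh^2(\sigma Z/2)]$. For the upper bound let $S=L(x+\sigma Z)$. Among buyers, $Z$ has a density $e^{-V}$ with $V''=1+\sigma^2Sg$, and $dg/dZ=-\sigma Sg$. The Brascamp--Lieb inequality and $Sg\le1/4$ give
\begin{equation*}
\Var_j(g)\le\E_j\left[\frac{\sigma^2S^2g^2}{1+\sigma^2Sg}\right]\le\frac{\sigma^2}{4+\sigma^2}\E_j[Sg]\le\frac{\sigma^2}{4+\sigma^2}\big(h_j-\Var_j(g)\big).
\end{equation*}
Rearranging proves the claim.
\end{proof}

\begin{lemma}
\label{LEM:Theta}
$\tilde\lambda>0$, and there is a smooth function $\Theta:[0,\infty)\times(0,1)\to(0,1]$ with $\tilde\lambda=\Theta(v,\tilde h)$. It satisfies $\Theta(0,h)=h(1-h)$ and
\begin{equation*}
\Theta_v=-A\,\Theta^2,\qquad\text{where } A=1-\tfrac12\Theta_{hh}\ge0.
\end{equation*}
\end{lemma}

\begin{proof}
For $v=0$ we have $\tilde h=1-L$ and $\tilde\lambda=L(1-L)$. For $v>0$ let $\phi_v$ be the centered normal density with variance $v$. Then $\tilde h$ is the mean of $1-L(y)$ under the density $L(y)\phi_v(y-x)/G_v(x)$, and $v\tilde\lambda$ is the covariance of $L(y)$ and $y$ under that density. That is,
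\begin{equation*}
vG_v^2\tilde\lambda=\iint_{y<y'}(y'-y)\big(L(y')-L(y)\big)L(y)L(y')\phi_v(y-x)\phi_v(y'-x)\,dy\,dy'>0.
\end{equation*}
Since $L(y')-L(y)=L(y')L(-y)(1-e^{y-y'})$, the integrand is log-concave in $(x,y,y')$. By Pr\'ekopa's theorem, $G_v^2\tilde\lambda$ is log-concave in $x$. This is also true for $v=0$.

By dominated convergence, $\tilde h\to1$ as $x\to-\infty$ and $\tilde h\to0$ as $x\to\infty$. So $\Theta$ is well defined, and it is smooth by the implicit function theorem. It is at most one by Eqn. (\ref{EQ:Shift}). The chain rule gives $\Theta_{hh}=\tilde\lambda^{-1}\partial_x^2\log\tilde\lambda$. Hence $\partial_x^2\log(G_v^2\tilde\lambda)=-2\tilde\lambda A$, and $A\ge0$.

Finally, the heat equation $\partial_vG_v=G_v''/2$ implies
\begin{equation*}
\tilde h_v=\tfrac12\tilde h_{xx}+\tilde h\tilde h_x,\qquad
\tilde\lambda_v=\tfrac12\tilde\lambda_{xx}+\tilde h\tilde\lambda_x-\tilde\lambda^2.
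\end{equation*}
Substituting $\tilde\lambda=\Theta(v,\tilde h)$ in the second equation and using the first gives $\Theta_v=(\frac12\Theta_{hh}-1)\Theta^2$.
\end{proof}

\subsection{The One-Product Market is the Worst Case}

The next lemma holds for any portfolio, any competitors, and any number of random coefficients. Its proof follows the derivatives of log demand along the F\"ollmer process, a device familiar from stochastic proofs of Gaussian inequalities \cite{Lehec}.

\begin{lemma}
\label{LEM:Worst}
At all prices and for all $j\in\J_f$, $\chi_j<1-h_j$ and $\chi_j\le\chi(\sigma_f)$.
\end{lemma}

\begin{proof}
Let $\sigma=\sigma_f$, and write $\xi_l=\vec a_l^\top\vec Z$ with $\vec Z$ standard normal in $\R^K$. Let $s_j(\bs\theta,t)$ be the choice probability when $\xi_l=\vec a_l^\top\bs\theta$ and $t$ is added to all of the firm's utilities. For $r\in[0,1]$ define
\begin{equation*}
U(r,\bs\theta,t)=-\log\E\big[s_j(\bs\theta+\sqrt{1-r}\,\vec Z,t)\big].
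\end{equation*}
Each derivative of $s_j$ is bounded by a constant times $s_j$, so all derivatives of $U$ are bounded. Since $\log s_j$ is concave, Pr\'ekopa's theorem shows that $U$ is convex in $(\bs\theta,t)$.

Let $\nabla$ and $\Delta$ act on $\bs\theta$, and at $t=0$ put
\begin{equation*}
h=-U_t\in(0,1),\qquad\lambda=U_{tt}\ge0,\qquad\vec b=\nabla U_t,\qquad\mathcal L=\partial_r+\tfrac12\Delta-\nabla U\cdot\nabla.
\end{equation*}
The heat equation reads $U_r+\frac12\Delta U-\frac12|\nabla U|^2=0$. Differentiating it gives
\begin{equation}
\label{EQ:Drifts}
\mathcal Lh=0,\qquad\mathcal L\lambda=|\vec b|^2,\qquad\mathcal L\vec b=(\nabla^2U)\vec b.
\end{equation}
By It\^o's formula these are the drifts of $h$, $\lambda$, and $\vec b$ along the diffusion $d\bs\theta_r=-\nabla U\,dr+d\vec W_r$, where $\vec W$ is a Brownian motion.

At $r=1$ we have $h=g$, $\lambda=Sg$, and
\begin{equation*}
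\vec b=-\nabla g=\sum_{k\in\J_f}\sum_{l\notin\J_f}s_ks_l(\vec a_k-\vec a_l).
\end{equation*}
Thus $|\vec b|\le\sigma\lambda$ at $r=1$.

\emph{Step 1: $|\vec b|\le\sigma\lambda$ everywhere.} Otherwise there are a point $(r_0,\bs\theta_0)$ and a unit vector $\vec e$ with $\vec b\cdot\vec e+\sigma\lambda<0$ at that point. Start the diffusion there, and let $\vec e_r$ solve
\begin{equation*}
\dot{\vec e}_r=-(\nabla^2U)\vec e_r-\sigma\vec b,\qquad\vec e_{r_0}=\vec e,
\end{equation*}
along its path. By Eqn. (\ref{EQ:Drifts}), $N_r=\vec b\cdot\vec e_r+\sigma\lambda$ has zero drift, so it is a bounded continuous martingale. Convexity of $U$ in the direction $(\vec e_r,\sigma)$ gives
\begin{equation*}
\frac12\frac{d}{dr}|\vec e_r|^2=-\vec e_r^\top(\nabla^2U)\vec e_r-\sigma\vec b\cdot\vec e_r\le\sigma N_r.
\end{equation*}
If $N$ stayed negative on $[r_0,1]$, we would have $|\vec e_1|\le1$ and hence $N_1\ge0$. So $N$ reaches zero on every path. This contradicts optional stopping, because $N_{r_0}<0$.

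\emph{Step 2: comparison.} Start the diffusion at $(0,\vec 0)$ and let $X_r=\lambda-\Theta(\sigma^2(1-r),h)$. This process is bounded, and $X_1=0$. Since $\nabla h=-\vec b$, Eqn. (\ref{EQ:Drifts}), Lemma \ref{LEM:Theta}, and Step 1 show that its drift is
\begin{equation*}
|\vec b|^2+\sigma^2\Theta_v-\tfrac12\Theta_{hh}|\vec b|^2=A\big(|\vec b|^2-\sigma^2\Theta^2\big)\le a_rX_r,
\end{equation*}
where $a_r=\sigma^2A(\lambda+\Theta)$ is continuous and non-negative. Thus $X_r\exp(-\int_0^ra)$ is a bounded local supermartingale, hence a supermartingale, and it ends at zero. It follows that $X_0\ge0$. By Eqn. (\ref{EQ:Shift}), this says
\begin{equation*}
\chi_j\le1-h_j-\Theta(\sigma^2,h_j)/h_j.
\end{equation*}
The right side is less than $1-h_j$. It is also the expression in braces in Eqn. (\ref{EQ:chi}), at the $x$ for which $\tilde h(\sigma^2,x)=h_j$.
\end{proof}

\section{Equilibrium Prices Under Normal Tastes}
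\label{SEC:Equilibrium}

The purpose of this section is to establish the main result.

\begin{theorem}
\label{THM:Main}
Suppose Assumptions \ref{A:Utility}--\ref{A:Costs} hold and $\bs\xi$ is normal. Suppose every firm has $\gamma_f\le1/10$ and
\begin{equation}
\label{EQ:Main}
\kappa_f(\vec p_f)>\chi(\sigma_f)+10\gamma_f\big(1-\chi(\sigma_f)\big)\qquad\text{for all }\vec p_f\in\B_f.
\end{equation}
Then each firm has unique profit-maximizing prices against any prices of its competitors. The equilibria are exactly the simultaneously stationary prices, there is at least one, and in each of them all prices exceed marginal costs.
\end{theorem}

By Lemma \ref{LEM:Chi}, the right side of (\ref{EQ:Main}) is at most $(\sigma_f^2+20\gamma_f)/(\sigma_f^2+2)$. This gives conditions that can be read directly from the parameters.

\begin{corollary}
Suppose $\bs\xi$ is normal and Assumptions \ref{A:Utility}--\ref{A:Costs} hold. The conclusions of Theorem \ref{THM:Main} hold if each firm is of one of the following kinds:
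\begin{itemize}
\item[(i)] $u_j(p)=v_j-\alpha_fp$ for all $j\in\J_f$, and $\gamma_f<1/10$;
\item[(ii)] it has one product, with a concave utility;
\item[(iii)] it has one product, with $u_j(p)=v_j-\alpha_f\log(1+p)$ and $\alpha_f>1+\sigma_f^2/2$.
\end{itemize}
\end{corollary}

\begin{proof}
The three cases have $\kappa_f=1$, $\kappa_f\ge1$, and $\kappa_f=1-1/\alpha_f$, respectively.
\end{proof}

Case (ii) is the setting of \cite{CN}. Case (i) carries it over to multi-product firms, with no bound on $\sigma_f$, on the values $v_j$, or on the size of the portfolio.

The lemmas below use only Assumptions \ref{A:Utility}--\ref{A:Costs} and their stated hypotheses. Normality enters at the end of the section.

\subsection{A Fixed-Point Characterization}

Let $\eta_j=p_j-c_j$ be the markup over marginal cost. Let $\pi=\sum_{k\in\J_f}s_k\eta_k$ be the expected markup earned from an individual, and put $\rho_j=\E_j[\pi]=(\vec M\bs\eta)_j$. Since $dp_j/dx_j=-\tau_j$,
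\begin{equation}
\label{EQ:Gradient}
\frac{\partial\hat\pi_f}{\partial x_j}=P_j(\eta_j-\tau_j-\rho_j),\qquad
\frac{\partial\hat\pi_f}{\partial p_j}=-\frac{P_j}{\tau_j}(\eta_j-\tau_j-\rho_j)
\end{equation}
when $p_j>0$. Stationarity is thus the equation $\bs\eta=\bs\tau+\vec M\bs\eta$, which is the $\bs\zeta$-markup equation of \cite{MS,MS2}.

\begin{lemma}
\label{LEM:Max}
Fix any $\vec p_{-f}$. (i) Stationary prices have $\bs\eta>\vec 0$ and lie in $\B_f$. (ii) Profit-maximizing prices exist, and all of them are stationary.
\end{lemma}

\begin{proof}
By Eqns. (\ref{EQ:Bound}) and (\ref{EQ:Gradient}), $\partial\hat\pi_f/\partial p_j<0$ whenever $p_j\ge\bar p_j$, whatever the other prices. Together with $\bs\eta=(\vec I-\vec M)^{-1}\bs\tau>\vec 0$, this proves (i). It also shows that the continuous function $\hat\pi_f(\cdot,\vec p_{-f})$ attains its maximum.

It remains to exclude zero prices at a maximizer. Lowering $x_j$ raises $p_j$, so the resulting profit is at least that obtained from the new demands at the old prices. The latter has derivative $P_j(\eta_j-\rho_j)$ with respect to $x_j$. Hence $\eta_j-\rho_j\ge0$ for all $j\in\J_f$, and $\eta_j-\rho_j=\tau_j>0$ if $p_j>0$. If some price is positive, applying $(\vec I-\vec M)^{-1}$ gives $\bs\eta>\vec 0$, and all prices are positive. If all prices are zero, lower all of the firm's utilities by a common amount. This lowers each $P_j$, does not raise costs, and makes revenue positive, which is impossible at a maximizer.
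\end{proof}

\subsection{Existence of Simultaneously Stationary Prices}

\begin{lemma}
\label{LEM:Degree}
(i) Simultaneously stationary prices exist. (ii) Fix $\vec p_{-f}$, and suppose the Hessian of $\hat\pi_f(\cdot,\vec p_{-f})$ is negative definite at every stationary point. Then there is exactly one stationary point, and it is the unique maximizer.
\end{lemma}

\begin{proof}
Define $\varphi_j=\eta_j-\tau_j-\max\{\rho_j,0\}$. If $\varphi_j=0$ for all $j\in\J_f$, then $\bs\eta>\vec 0$ and so $\bs\rho>\vec 0$. With Lemma \ref{LEM:Max}, this shows that the zeros of $\bs\varphi_f$ are exactly the stationary prices.

There are arbitrarily small $\underline p_j>0$ with $\tau_j(\underline p_j)>\underline p_j$. Otherwise $|u_j'(p)|\ge1/p$ near zero, and $u_j$ would be unbounded there. We have $\varphi_j<0$ when $p_j=\underline p_j$, and $\varphi_j>0$ when $p_j=\bar p_j$. So $\bs\varphi$ has degree one on $\prod_j[\underline p_j,\bar p_j]$, which proves (i).

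In the same way, $\bs\varphi_f(\cdot,\vec p_{-f})$ has degree one on $\prod_{j\in\J_f}[\underline p_j,\bar p_j]$. It is continuously differentiable near each zero. By Eqn. (\ref{EQ:Gradient}), the Hessian at a zero is $-\operatorname{diag}(P_j/\tau_j)\,D\bs\varphi_f$, so $\det D\bs\varphi_f>0$ there. The box therefore contains exactly one zero. Any two stationary points lie in a common box of this kind, so there is only one. Lemma \ref{LEM:Max} completes the proof.
\end{proof}

\subsection{Sufficiency of Stationarity}

At a stationary point, definiteness of the Hessian can be checked in the coordinates $x_j$. For $j,k\in\J_f$ let
\begin{equation*}
H_{jk}=\E_j\big[s_k(\rho_j+\rho_k-2\pi)\big].
\end{equation*}
Let $q_j=P_j/\sum_{k\in\J_f}P_k$, $\langle\vec z,\vec z'\rangle=\sum_{j\in\J_f}q_jz_jz_j'$, and $\|\vec z\|^2=\langle\vec z,\vec z\rangle$. Both $\vec M$ and $\vec H$ are self-adjoint for this inner product.

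\begin{lemma}
\label{LEM:Hessian}
Suppose $\vec p_f$ is stationary and, for some $\Gamma<\kappa_f(\vec p_f)$,
\begin{equation}
\label{EQ:HBound}
\langle\vec z,\vec H\vec z\rangle\ge-\Gamma\Big(\max_{k\in\J_f}\tau_k\Big)\|\vec z\|^2\qquad\text{for all }\vec z.
\end{equation}
Then the Hessian of $\hat\pi_f(\cdot,\vec p_{-f})$ is negative definite at $\vec p_f$.
\end{lemma}

\begin{proof}
First hold marginal costs fixed, and write $\phi_j=\eta_j-\tau_j-\pi$. Then $\partial\pi/\partial x_j=s_j\phi_j$ and
\begin{equation*}
\frac{\partial^2\pi}{\partial x_j\partial x_k}=\delta_{jk}s_j\big(\phi_j-\tau_j(1-\omega_j)\big)-s_js_k(\phi_j+\phi_k).
\end{equation*}
At a stationary point $\phi_j=\rho_j-\pi$ and $\E[s_j\phi_j]=0$. The expectation of the display is then $-P_j\big(\delta_{jk}\tau_j(1-\omega_j)+H_{jk}\big)$, which is a negative definite matrix by hypothesis. Letting marginal costs vary adds $-(D\vec P_f)^\top(D^2C_f)(D\vec P_f)$, which is negative semi-definite.
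\end{proof}

The next lemma is the central estimate. When $\sigma_f$ is large, profits can be nearly flat along a common change in all of the firm's utilities. An error of order $\gamma$ would overwhelm the curvature in that direction, so the error there must be shown to be of order $\gamma(1-\chi_j)$.

\begin{lemma}
\label{LEM:Key}
Let $\vec p_f$ be stationary and $\gamma\in[0,1/10]$. Suppose that, for all $j,k\in\J_f$,
\begin{itemize}
\item[(a)] $\E_j[F]\le e^{(d+1)\gamma}\E_k[F]$ for positive forms $F$ of degree $d\in\{1,2\}$, and
\item[(b)] $\chi_j\le1-h_j$.
\end{itemize}
Then (\ref{EQ:HBound}) holds with $\Gamma=1-\varepsilon$, where $\varepsilon=(1-10\gamma)(1-\max_j\chi_j)$.
\end{lemma}

\begin{proof}
All indices run over $\J_f$. Choose the unit of money so that $\max_k\tau_k=1$. We must show that $(1-\varepsilon)\vec I+\vec H$ is positive semi-definite.

Let product $i$ have the largest markup, and define
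\begin{equation*}
Y=\eta_i-\pi=\eta_ig+\sum_ks_k(\eta_i-\eta_k),\qquad y_j=\E_j[Y]=\eta_i-\rho_j.
\end{equation*}
Then $Y$ is a positive form of degree one, and $H_{jk}=\E_j[s_k(2Y-y_j-y_k)]$. Stationarity gives $y_i=\tau_i\le1$. By (a), $\max_jy_j\le e^{2\gamma}\min_jy_j$, so
\begin{equation}
\label{EQ:y}
0<y_j\le e^{2\gamma},\qquad|\rho_j-\rho_k|=|y_j-y_k|\le e^{2\gamma}-1.
\end{equation}
Let $\vec n=(\vec I+\vec H)\vec 1$. Steps 1 and 2 bound the entries of $\vec n$, and Step 3 treats the directions orthogonal to $\vec 1$.

\emph{Step 1: $n_j\ge\varepsilon$.} Fix $j$. Write $h=h_j$ and $\zeta=1-h-\chi_j$, so that $0\le\zeta\le1-h$ by (b). Let
\begin{equation*}
g_k=\frac{\E_j[gs_k]}{M_{jk}}=\frac{\E_k[gs_j]}{\E_k[s_j]},\qquad\psi_k=\zeta-h+2g_k.
\end{equation*}
The definition of $\chi_j$ gives $2\sum_kM_{jk}g_k=2\E_j[gS]=h(1-h+\zeta)$. Hence $\sum_kM_{jk}\psi_k=\zeta$ and $\sum_kM_{jk}(1-\psi_k)=\chi_j$. Using $\bs\rho=\vec M\bs\eta=\vec M\bs\rho+\vec M\bs\tau$,
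\begin{align*}
n_j&=1+(1-h)\rho_j+(\vec M\bs\rho)_j-2\E_j[S\pi]\\
&=1-(\vec M\bs\tau)_j+\sum_kM_{jk}\eta_k(2g_k-h)\\
&=1-(\vec M\bs\tau)_j+\sum_kM_{jk}(\eta_k-\rho_j)\psi_k\\
&=1-\chi_j+\sum_kM_{jk}(1-\tau_k)(1-\psi_k)+\sum_kM_{jk}(\rho_k-\rho_j)\psi_k.
\end{align*}

Let $\bar g$ and $\bar\psi$ be the averages of $g_k$ and $\psi_k$ with weights $M_{jk}/(1-h)$. Then $\bar\psi=\zeta/(1-h)\in[0,1]$. By (a), $g_k/g_l\le e^{5\gamma}$ for all $k,l$. Thus (\ref{EQ:Ratio}) gives
\begin{equation*}
D:=\sum_kM_{jk}(\psi_k-\bar\psi)_+=\sum_kM_{jk}|g_k-\bar g|\le\E_j[gS]\sinh\tfrac{5\gamma}2\le h\sinh\tfrac{5\gamma}2.
\end{equation*}
In the last expression for $n_j$, the first sum is at least $-D$, because $0\le1-\tau_k\le1$ and $\bar\psi\le1$. In the second sum write $\psi_k=\bar\psi+(\psi_k-\bar\psi)$. The weights $M_{jk}(\psi_k-\bar\psi)$ sum to zero and their positive parts sum to $D$. So by (\ref{EQ:y}) the second sum is at least $-(e^{2\gamma}-1)(\zeta+D)$. Since $1-\chi_j=h+\zeta$,
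\begin{equation*}
n_j\ge h\big(1-e^{2\gamma}\sinh\tfrac{5\gamma}2\big)+\zeta\big(2-e^{2\gamma}\big)\ge(1-4\gamma)(1-\chi_j)\ge\varepsilon.
\end{equation*}

\emph{Step 2: $n_j-n_l\le\delta:=e^{3\gamma}-1+2\sinh2\gamma$ for all $j,l$.} In terms of $Y$,
\begin{equation*}
n_j=1+\E_j[SY]-\E_j[gY]+h_jy_j-(\vec M\vec y)_j.
\end{equation*}
Applying (a) twice with $d=2$,
\begin{equation*}
\E_j[SY]-\E_l[SY]\le(1-e^{-3\gamma})\E_j[SY]\le(e^{3\gamma}-1)\E_i[SY].
\end{equation*}
Likewise $\E_l[gY]-\E_j[gY]\le(e^{3\gamma}-1)\E_i[gY]$. These two bounds sum to $(e^{3\gamma}-1)y_i\le e^{3\gamma}-1$. By (a) with $d=1$ and (\ref{EQ:y}),
\begin{align*}
h_jy_j-h_ly_l&\le(1-e^{-4\gamma})h_jy_j\le2h_j\sinh2\gamma,\\
(\vec M\vec y)_l-(\vec M\vec y)_j&\le(e^{2\gamma}-1)e^{2\gamma}(1-h_j)\le2(1-h_j)\sinh2\gamma,
\end{align*}
where the last step uses $e^{2\gamma}\le1+e^{-2\gamma}$. Adding these estimates proves the claim.

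\emph{Step 3: $\langle\vec w,\vec H\vec w\rangle\ge-(e^{3\gamma}-e^\gamma)\|\vec w\|^2$ if $\langle\vec w,\vec 1\rangle=0$.} By symmetry,
\begin{equation*}
\langle\vec w,\vec H\vec w\rangle=\frac{2\,\E\big[Y(\sum_ks_kw_k)^2\big]}{\E[S]}-2\sum_jq_jy_jw_j(\vec M\vec w)_j\ge-2e^{2\gamma}\|\vec w\|\,\|\vec M\vec w\|.
\end{equation*}
Now $(\vec M\vec w)_j=\sum_kq_kw_k(M_{kj}/q_j)$. As a function of $k$, $M_{kj}/q_j$ has $\vec q$-mean $1-h_j\le1$, and by (a) its values lie within a ratio $e^{2\gamma}$. By (\ref{EQ:Ratio}), its standard deviation is at most $\sinh\gamma$. Since $\vec w$ has mean zero, $|(\vec M\vec w)_j|\le\|\vec w\|\sinh\gamma$. The claim follows.

\emph{Step 4: conclusion.} The function
\begin{equation*}
\delta+e^{3\gamma}-e^\gamma=2e^{3\gamma}-e^\gamma-1+2\sinh2\gamma
\end{equation*}
is convex for $\gamma\ge0$, vanishes at zero, and equals $0.9972\ldots$ at $\gamma=1/10$. It is therefore at most $10\gamma$, which is at most $1-\varepsilon$. Write $\vec z=a\vec 1+\vec w$ with $\langle\vec w,\vec 1\rangle=0$, and let $\bar n=\langle\vec n,\vec 1\rangle$. Step 3 gives
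\begin{equation*}
(1-\varepsilon)\|\vec z\|^2+\langle\vec z,\vec H\vec z\rangle\ge a^2(\bar n-\varepsilon)+2a\langle\vec n,\vec w\rangle+\delta\|\vec w\|^2.
\end{equation*}
By the Cauchy--Schwarz inequality, (\ref{EQ:BD}), and Steps 1 and 2,
\begin{equation*}
\langle\vec n,\vec w\rangle^2\le\Big(\max_jn_j-\bar n\Big)\Big(\bar n-\min_jn_j\Big)\|\vec w\|^2\le\delta(\bar n-\varepsilon)\|\vec w\|^2.
\end{equation*}
So the quadratic in $a$ is non-negative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:Main}]
Fix $f$ and $\vec p_{-f}$, and let $\vec p_f$ be stationary. It lies in $\B_f$ by Lemma \ref{LEM:Max}. Lemmas \ref{LEM:Similar} and \ref{LEM:Worst} supply hypotheses (a) and (b) of Lemma \ref{LEM:Key} with $\gamma=\gamma_f$. They also give
\begin{equation*}
1-\varepsilon\le1-(1-10\gamma_f)\big(1-\chi(\sigma_f)\big)<\kappa_f(\vec p_f).
\end{equation*}
By Lemma \ref{LEM:Hessian} the Hessian is negative definite. By Lemma \ref{LEM:Degree} (ii), $\vec p_f$ is the only stationary point and the only maximizer. Equilibria therefore coincide with simultaneously stationary prices. These exist by Lemma \ref{LEM:Degree} (i), and have positive markups by Lemma \ref{LEM:Max}.
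\end{proof}

Note that the conclusions about firm $f$'s Hessian and maximizer use the hypotheses on $\gamma_f$ and $\kappa_f$ for that firm only.

\section{Markets Without Equilibrium Prices}
\label{SEC:Sharp}

A failure of the second-order condition does not by itself rule out equilibrium, as the potential in \cite{NS25} shows. This section proves that below the threshold $\chi(\sigma)$ equilibrium itself can be lost.

\begin{theorem}
\label{THM:Sharp}
Let $\sigma\ge0$ and $\kappa<\chi(\sigma)$. There is a market with two firms, three products, and normal tastes that satisfies Assumptions \ref{A:Utility}--\ref{A:Costs}, has $\sigma_f=\sigma$, $\gamma_f=0$, and $\kappa_f>\kappa$ at all positive prices for both firms, and has no equilibrium. In this market each $\tau_j$ is bounded, and total costs are separable, strictly increasing, and linear or quadratic.
\end{theorem}

Taking $\kappa=0$ shows that Theorem 5.1 of \cite{MS} fails once brand tastes with any positive variance are allowed. Taking $\sigma=0$ shows that, with convex costs, the condition $\omega_j<1$ cannot be relaxed to $\omega_j<1+\epsilon$ even under Logit.

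\begin{proof}
Firm 1 offers product 1, and firm 2 offers products 2 and 3. Let $x_0=0$, $\xi_1=\sigma Z$, and $\xi_0=\xi_2=\xi_3=0$. With $G=G_{\sigma^2}$ and $b=\log(1+e^{x_2}+e^{x_3})>0$, we have $P_1=G(x_1-b)$. Put $b^*=\log3$, and choose $x^*$ so that the expression in braces in Eqn. (\ref{EQ:chi}) exceeds $\kappa$ at $x^*-b^*$.

Each price will be given as a $C^2$ function of $x_j\in\R$ whose slope $-\tau_j$ is negative and bounded away from $0$ and $-\infty$. Its inverse, restricted to non-negative prices, is a utility $u_j$ that satisfies Assumption \ref{A:Utility}. In these coordinates $1-\omega_j=1+d\log\tau_j/dx_j$.

\emph{Firm 2 lowers $b$ when $x_1$ rises.} Let $P_2^*$ and $\vec M$ be evaluated at $(x_1,x_2,x_3)=(x^*,0,0)$, and let $(\eta_2^*,\eta_3^*)^\top=(\vec I-\vec M)^{-1}\vec 1$. Fix $\epsilon>0$ with $1-\epsilon>\chi(\sigma)$. For $T>0$ let $\psi(x)=(\epsilon^2/T)\log\cosh(Tx/\epsilon)$, and define
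\begin{gather*}
C_2=P_2+P_3+\tfrac T2P_2^2,\\
p_2=1+TP_2^*+\eta_2^*-x_2-\psi(x_2),\qquad p_3=1+\eta_3^*-x_3.
\end{gather*}
Since $\psi$ is convex with $|\psi'|<\epsilon$, firm 2 has margin at least $1-\epsilon>\chi(\sigma)$. By the proof of Theorem \ref{THM:Main}, any stationary point of firm 2 has a negative definite Hessian and is its unique best response. Up to a constant, its profit is
\begin{equation*}
\sum_{j=2,3}P_j(\eta_j^*-x_j)-P_2\psi(x_2)-\tfrac T2(P_2-P_2^*)^2.
\end{equation*}
This is stationary at $(x_2,x_3)=(0,0)$ when $x_1=x^*$. By the implicit function theorem, the best response is a $C^1$ function of $x_1$ near $x^*$.

Let $\dot{\vec x}$ be its derivative at $x^*$. Write $D_k=\partial/\partial x_k$ and $\vec d=(D_2P_2,D_3P_2)^\top$. The first sum in the profit does not depend on $T$, while $\psi(0)=\psi'(0)=0$ and $\psi''(0)=T$. Differentiating the first-order conditions gives
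\begin{equation*}
(\vec A+T\vec B)\dot{\vec x}=\vec a-T(D_1P_2)\vec d,\qquad\vec B=\operatorname{diag}(P_2^*,0)+\vec d\vec d^\top,
\end{equation*}
with $\vec A$ and $\vec a$ independent of $T$. Both $D_1P_2$ and $D_3P_2$ are negative, and in particular $\vec B$ is invertible. As $T\to\infty$,
\begin{equation*}
\dot{\vec x}\to-(D_1P_2)\vec B^{-1}\vec d=\big(0,\,-D_1P_2/D_3P_2\big)^\top.
\end{equation*}
Fix $T$ so large that $db/dx_1=(\dot x_2+\dot x_3)/3<0$. Then for all small $\delta>0$, firm 2's best response makes $b$ a strictly decreasing function of $x_1$ on $I=[x^*-2\delta,x^*+2\delta]$, equal to $b^*$ at $x^*$.

\emph{Firm 1 jumps over $x^*$ as $b$ passes $b^*$.} Give firm 1 a constant unit cost $c_1$ and the price $c_1+\mu(x_1)$. Its profit is $\mu(x_1)G(x_1-b)$. Start from $\mu_0(x)=1/G(x-b^*)$ and $\tau_0=-\mu_0'$. Then $1+(\log\tau_0)'$ is the expression in braces in Eqn. (\ref{EQ:chi}) at $x-b^*$. Take $\delta$ so small that it exceeds $\kappa$ on $I$. For $|x-x^*|\le\delta$ let
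\begin{equation*}
\mu(x)=\mu_0(x)\Big(1-\epsilon'\big((x-x^*)^2-\delta^2\big)^2\Big),
\end{equation*}
with $\epsilon'>0$ so small that $\tau=-\mu'>0$ and $1+(\log\tau)'>\kappa$ there. At $x^*\pm\delta$ we have $\mu=\mu_0$, and $\tau/\tau_0$ equals one and has positive slope. Extend $\mu$ by extending $\tau$ to a positive $C^1$ function on $\R$ such that:
\begin{itemize}
\item $\tau/\tau_0$ is increasing on each of the two remaining pieces of $I$;
\item $\tau$ is non-decreasing, and bounded away from $0$ and $\infty$, on each half-line outside $I$;
\item $\tau(x^*-2\delta)<G'(x^*)/G(x^*)$ and $\tau(x^*+2\delta)>\mu_0(x^*+\delta)$.
\end{itemize}
This is possible because $\tau/\tau_0$ can be made as small as desired at the left end of $I$, as large as desired at the right end, and as steep as desired at both. Then $1+(\log\tau)'>\kappa$ everywhere, since $\kappa<1$, and $\mu\le\mu_0$ on $I$. Choose $c_1>0$ so large that the price is positive on $I$.

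The derivative of firm 1's profit has the sign of $\mu(x)(G'/G)(x-b)-\tau(x)$. Recall from Lemma \ref{LEM:Theta} that $G'/G$ is strictly decreasing, with values in $(0,1)$. To the left of $I$ the derivative is positive, because $\mu>1$ there and $b>0$. To the right of $I$ it is negative. So all best responses of firm 1 lie in $I$.

On $I$, write the profit as $(\mu/\mu_0)(x)R_b(x)$, where $R_b(x)=G(x-b)/G(x-b^*)$. The first factor is at most one, equals one at $x^*\pm\delta$, and is less than one at $x^*$. If $b<b^*$, then $R_b$ is strictly decreasing, so all best responses are at most $x^*-\delta$. If $b>b^*$, then $R_b$ is strictly increasing, so all best responses are at least $x^*+\delta$. If $b=b^*$, then $x^*$ is not a best response.

\emph{There is no equilibrium.} An equilibrium would have $x_1\in I$. If $x_1>x^*$, then $b<b^*$, which forces $x_1<x^*$. If $x_1<x^*$, then $b>b^*$, which forces $x_1>x^*$. If $x_1=x^*$, then $b=b^*$, which forces $x_1\ne x^*$.
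\end{proof}

\section{Log-Concave Tastes}
\label{SEC:LogConcave}

Normality was needed only for the two hypotheses of Lemma \ref{LEM:Key} and the bound on $\chi_j$. The argument therefore also covers other taste distributions. Call a law \emph{log-concave} if it has a log-concave density on some affine subspace.

\begin{theorem}
\label{THM:LogConcave}
Suppose Assumptions \ref{A:Utility}--\ref{A:Costs} hold and the law of $\bs\xi$ is log-concave. Suppose that, for each firm, $\kappa_f\ge1$ on $\B_f$ and each difference $\xi_j-\xi_k$ with $j,k\in\J_f$ lies almost surely in an interval of length $\Delta_f<1/5$. Then the conclusions of Theorem \ref{THM:Main} hold. The bound $1$ on $\kappa_f$ cannot be replaced by any smaller constant.
\end{theorem}

\begin{proof}
The density of $\E_j$ with respect to $\E_k$ is proportional to $e^{\xi_j-\xi_k}$, and so is at most $e^{\Delta_f}$. This gives (a) in Lemma \ref{LEM:Key} with $\gamma=\Delta_f/2$. By Pr\'ekopa's theorem, $P_j$ is log-concave in the systematic utilities, so Eqn. (\ref{EQ:Shift}) gives (b). Since $\gamma<1/10$ and $1-\chi_j\ge h_j>0$, we have $1-\varepsilon<1\le\kappa_f$. The rest of the proof of Theorem \ref{THM:Main} is unchanged. The last claim follows from Theorem \ref{THM:Sharp}, because $\chi(\sigma)\to1$.
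\end{proof}

\section{Conclusions}

The existence theorem of Morrow \& Skerlos survives additive normal tastes of any variance between firms, provided heterogeneity within portfolios is limited ($\gamma_f\le1/10$) and the condition on second derivatives is strengthened to (\ref{EQ:Main}). For brand tastes and convex costs, $\chi(\sigma)$ is exactly the strengthening required. Linear-in-price utilities with one coefficient per firm need no strengthening when $\gamma_f<1/10$. In all of these cases, any solution of the first-order conditions is an equilibrium.

Several questions are not settled here. The best dependence of the threshold on $\gamma_f$ is not determined. The examples in Section \ref{SEC:Sharp} use one strictly convex cost, so a lower threshold may be possible when all unit costs are constant. Finally, with random price coefficients the differences in tastes within a portfolio depend on the prices chosen, and Lemma \ref{LEM:Similar} would have to be replaced.

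\appendix

\section{Standard Results}
\label{APP}

\emph{Pr\'ekopa's theorem} \cite{Prekopa}. If $F(\vec x,\vec y)\ge0$ is log-concave on $\R^m\times\R^n$, then $\int F(\vec x,\vec y)\,d\vec y$ is log-concave in $\vec x$. Its use for demand functions follows \cite{CN}.

\emph{The Brascamp--Lieb inequality} \cite{BL}. If $e^{-V}$ is a probability density on $\R$ with $V$ twice continuously differentiable and $V''>0$, then $\Var(F)\le\E[(F')^2/V'']$ for continuously differentiable $F$ of finite variance.

\emph{Degree} \cite{Milnor}. Suppose the $j$th component of a continuous vector field on a compact box is negative on the $j$th lower face and positive on the $j$th upper face, for all $j$. Then the field has degree one, and so has a zero. If it is continuously differentiable and nonsingular near each zero, the signs of its Jacobian determinants at the zeros sum to one.

\emph{Variance bounds.} If $a\le X\le b$ and $m=\E[X]$, then $\E[(b-X)(X-a)]\ge0$ gives the Bhatia--Davis inequality
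\begin{equation}
\label{EQ:BD}
\Var(X)\le(b-m)(m-a).
\end{equation}
For $a>0$ the right side is at most $m^2(b-a)^2/(4ab)$. Hence
\begin{equation}
\label{EQ:Ratio}
\sqrt{\Var(X)}\le m\sinh t\qquad\text{whenever } a>0 \text{ and } b/a\le e^{2t}.
\end{equation}

\end{document}
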